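# Attribute-Efficient Learning Versus the Counting Bound: Two Relevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a learner can approach the counting bound when identifying, by membership queries, a Boolean function of $n$ variables of which at most two are relevant. The known bounds are $2\log n$ and about $2.275\log n$. We show that the deterministic worst-case complexity is
$$2\log n+(c+o(1))(\log n)^{1/3}(\log\log n)^{2/3},\qquad c=\Big(\frac{\pi^2}{24\ln 2}\Big)^{1/3}=0.840\ldots$$
Thus the counting bound gives the leading term but, in contrast to group testing, it is missed by an unbounded amount. The strategy encodes the variables by lattice paths in a narrowing corridor, and it extends to arbitrary subclasses. The lower bound rests on a Sperner-type theorem in which long chains are forbidden among the prefixes of every length. We also show that, with $s\ge4$ stages of parallel queries, the optimal factor of $\log n$ lies between $2+\sigma/s$ and $2+\sigma/(s-3)$, where $\sigma=\log(1+\sqrt2)-1$.

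**Keywords:** membership queries, relevant variables, counting bound, Sperner families, lattice paths, group testing with inhibitors

## 1. Introduction

This paper concerns the difference between the number of queries needed to learn a function and the number of bits needed to name it. For functions with two relevant variables we determine this difference asymptotically. We describe the model, the results and earlier work, and then give the definitions.

### 1.1. The learning model

Let $Rel(n,r)$ be the class of Boolean functions of $n$ variables that depend on at most $r$ of them, the *relevant variables* (RVs). A learner must identify an unknown function $f$ from a given class. In a *membership query* it chooses an assignment $x$ and receives $f(x)$. Learners are deterministic, and we count queries in the worst case.

An *adaptive* learner sees each answer before choosing the next query. A learner with $s$ *stages* submits at most $s$ batches of queries, each depending only on the answers to earlier batches. We write $Q(n)$ and $Q_s(n)$ for the optimal numbers of queries for $Rel(n,2)$ in these two settings.

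A class of $M$ functions requires at least $\log M$ queries. This is the *counting bound*. Since $|Rel(n,2)|=5n^2-3n+2$, it is $2\log n+O(1)$ in our case.

### 1.2. Our results

Damaschke (2000) proved $Q(n)\le 2.275\log n+o(\log n)$. Can the counting bound be reached up to an additive constant, as it can for a disjunction of two variables? If not, what is the size of the gap?

This question is specific to $r=2$. For $r=1$, binary search settles it. For $r\ge3$, even recognizing the zero function takes at least $(3.21\cdot2^{r-3}-o(1))\log n$ queries (Kleitman & Spencer, 1973; see also Sloane, 1993), so the counting bound has the wrong leading term.

Throughout, let
$$\gamma=\frac{\pi^2}{8\ln2},\qquad \Lambda(k)=\Big(\frac{\gamma}{3}\,k\log^2k\Big)^{1/3}.$$
Our main result (Theorem 4.6) is
$$Q(n)=2\log n+(1+o(1))\,\Lambda(\log n).$$
The lower bound holds already for the functions $u\wedge\neg v$. The upper bound holds more generally: any class of $M$ functions with at most two RVs each, on any number of variables, can be learned by $\log M+(1+o(1))\Lambda(\frac12\log M)$ queries (Theorem 3.3). So $Rel(n,2)$ is, up to lower-order terms, the hardest such class of its size.

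Informally, the cube root arises as follows. While all answers are 0, the queries give each variable a growing binary word, and $u\wedge\neg v$ remains possible as long as the word of $u$ lies below that of $v$. At every moment, therefore, the words should both fill most of the cube and be nearly pairwise incomparable. Keeping their lattice paths within distance $m$ of the axis for $k$ steps wastes about $k/m^2$ bits on the first requirement and $m\log m$ bits on the second. The main work is to prove that no other arrangement does better. The combinatorial core is an exact Sperner theorem for prefixes (Theorem 4.2).

Finally we measure the value of adaptivity (Theorem 5.1). With $s$ stages, the factor of $\log n$ is $2+\sigma/s+O(1/s^2)$, where $\sigma=0.2715\ldots$. The proof also shows that every learner which asks its first $\log n$ queries in parallel needs $(2+\sigma)\log n-O(1)$ queries. Hence Damaschke's strategy is essentially optimal among strategies of its kind.

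### 1.3. Related work

The closest work is Section 5 of Damaschke (2000). It identifies $u\wedge\neg v$ as the difficult type, encodes the variables by balanced words, and finishes with an edge search in a graph. We take over this outline. Bshouty and Costa (2018) give improved bounds for general $r$, without determining constant factors. We know of no earlier improvement of the factor 2.275.

Finding an unknown edge of a graph with $M$ edges by group tests is the same as learning a class of $M$ functions $u\vee v$. Here $\lceil\log M\rceil+1$ tests suffice (Damaschke, 1994; see also Althöfer & Triesch, 1993; Triesch, 1996). Our results give the sharp counterpart for directed graphs, where a test asks whether the unknown arc leaves a chosen vertex set. The functions $u\wedge\neg v$ also form the smallest case of group testing with inhibitors (Farach et al., 1997), with one defective and one inhibitor.

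Erdős (1945) determined the largest families without chains of $m+1$ sets. Chain conditions on all traces of a given size have been studied by Patkós (2011), and lattice paths are used to build infinite antichains by Sudakov, Tomon, and Wagner (2020). We have not found the prefix version in the literature.

Several of our tools are borrowed. The induction in Section 4.1 uses the chain splitting of de Bruijn, Tengbergen, and Kruyswijk (1951), in the manner of Kleitman (1970). Averaging over permuted chains goes back to Lubell (1966). Narrowing corridors of cube-root width are familiar from branching random walks (e.g. Fang & Zeitouni, 2010). Section 5 uses the positivity argument of Delsarte (1973), and it treats $u\vee v$ along the lines of D'yachkov et al. (2016).

### 1.4. Some terminology

Logarithms and entropies are binary, except for $\ln$. The constant assignments are denoted by $\mathbf 0$ and $\mathbf 1$.

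A *word* is a binary string. Its *weight* $|w|$ is its number of ones, and $w_{[j]}$ is its prefix of length $j$. Words of equal length are ordered componentwise. The *walk* of a word starts at 0, goes up by 1 for each one, and goes down by 1 for each zero. A word is *balanced* if its walk ends at 0. By Hoeffding's inequality, at most $2^ae^{-z^2/(2a)}$ walks of length $a$ end at height $z$ or above, for $z\ge0$.

If $\nu$ is a probability distribution on $\{0,1\}^b$ and $y$ is a word of length at most $b$, then $\nu(y)$ is the probability that a word begins with $y$.

### 1.5. Excess and deficiency

Our problem turns out to be governed by the first of the following two quantities.

*Definition 1.1.* Let $X,Y$ be independent words with distribution $\nu$ on $\{0,1\}^b$, and put $p_j(\nu)=\Pr[X_{[j]}\le Y_{[j]}]$. The *excess* and the *deficiency* of $\nu$ are
$$\operatorname{ex}(\nu)=\max_{0\le j\le b}\big(j+\log p_j(\nu)\big),\qquad D(\nu)=b-H(\nu),$$
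where $H$ is the entropy. For a set of words, these symbols refer to the uniform distribution on the set.

Both quantities are nonnegative; for the excess, take $j=0$.

## 2. Adaptive learning and the excess

We first observe that little is lost once both function values have been seen. We use the theorem of Gilbert and Moore (1959): given linearly ordered items with positive probabilities $q_i$, there is a comparison search that finds item $i$ within $\log(1/q_i)+2$ binary comparisons.

**Lemma 2.1.** *Suppose that the learner has queried $x,y$ with $f(x)\ne f(y)$, and knows a list of $M$ functions from $Rel(n,2)$ that contains $f$. Then $\log M+7$ further queries suffice.*

**Proof:** Discard the functions that contradict these two answers. Move from $x$ to $y$ by switching the differing variables one at a time. Along this path, the value of a listed function changes at most twice, and an odd number of times, hence exactly once. Call the responsible variable its *pivot*, and let $M_u$ be the number of listed functions with pivot $u$. A query on the path tells on which side the pivot lies. So we find the pivot $u$ of $f$ within $\log(M/M_u)+2$ queries.

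Now ask the four assignments in which all variables other than $u$ have a common value. They reveal the function $\varphi$ with $f=\varphi(u,v)$, where $v$ is still unknown. If $\varphi$ ignores $v$, we are done. Otherwise fix $u$ at a value where $v$ matters, and find $v$ among its at most $M_u$ candidates by at most $\log M_u+1$ halving queries. □

**Lemma 2.2.** *Let $\mathcal C\subseteq Rel(n,2)$ consist of $M$ functions, and let $W\subseteq\{0,1\}^K$ be an antichain of at least $\sqrt{2M}+1$ words. Then $\mathcal C$ can be learned by $\log M+\operatorname{ex}(W)+\log(K+1)+10$ queries.*

**Proof:** Call $f\in\mathcal C$ *hidden* if it is not constant but $f(\mathbf 0)=f(\mathbf 1)$. A hidden function has two RVs. Name them $u_f,v_f$ so that $f$ differs from $f(\mathbf 0)$ when $(u_f,v_f)=(1,0)$.

The graph with edges $u_fv_f$ has at most $M$ edges, so its chromatic number $\chi$ satisfies $\binom\chi2\le M$. Hence $\chi\le|W|$. Assign distinct words of $W$ to the color classes uniformly at random, and let $w(u)$ be the word of variable $u$. Let $M_j$ count the hidden functions with $w(u_f)_{[j]}\le w(v_f)_{[j]}$. Since $W$ is an antichain, $M_K=0$.

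Conditioning two independent words on being distinct can only decrease the probability $p_j(W)$. Thus the expectation of $M_j$ is at most $Mp_j(W)$, and we can fix the words so that
$$\sum_{j=0}^K2^jM_j\le (K+1)\,M\,2^{\operatorname{ex}(W)}.\tag{1}$$

Let assignment $x_j$ give every variable the $j$th bit of its word. Ask $\mathbf 0$ and $\mathbf 1$. If the answers differ, apply Lemma 2.1. Otherwise ask $x_1,x_2,\dots$, until a different answer appears or an index $j\ge0$ with $M_j=0$ is reached.

If a different answer first appears at $x_{j+1}$, then $f$ is counted by $M_j$. By Lemma 2.1 the total is at most $j+\log M_j+10$ queries. In the other case $f$ is constant, we have used $j+2$ queries, and either $j=0$ or $M_{j-1}\ge1$. In each case (1) gives the assertion. □

Conversely, a good learner yields a distribution of small excess.

**Lemma 2.3.** *Let $n\ge2$ and $k=\lfloor\log n\rfloor$. If the functions $u\wedge\neg v$ $(u\ne v)$ can be learned by $T$ queries, then some distribution $\nu$ on $\{0,1\}^k$ has $\operatorname{ex}(\nu)\le T-2\log n+2$.*

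**Proof:** By the counting bound, $2^T\ge n(n-1)$, and therefore
$$n\le 2\cdot2^{T-j}\qquad(0\le j\le k).\tag{2}$$
Answer the first $k$ queries by 0, padding with arbitrary queries if this branch of the strategy ends earlier. Let $w(u)$ list the values of variable $u$ in these queries, and let $\nu$ be the distribution of $w(u)$ for a uniformly random $u$.

If $u\ne v$ and $w(u)_{[j]}\le w(v)_{[j]}$, then $u\wedge\neg v$ is consistent with the first $j$ answers. There are at most $2^{T-j}$ such functions. Adding the $n$ pairs with $u=v$ and using (2), we get $n^2p_j(\nu)\le3\cdot2^{T-j}$. □

## 3. Antichains of small excess

For even $b$ and $2\le m\le b$, let $B(b,m)$ be the set of balanced words of length $b$ whose walks stay strictly between $-m$ and $m$.

**Fact 3.1.** $|B(b,m)|\ge\frac1m\big(2\cos\frac{\pi}{2m}\big)^b$.

**Proof:** We count closed walks at vertex 0 in the path graph on $-m+1,\dots,m-1$. Its adjacency matrix has the unit eigenvector $z\mapsto m^{-1/2}\cos\frac{\pi z}{2m}$, with eigenvalue $2\cos\frac\pi{2m}$. This contributes the stated term to the spectral expansion. The other terms are nonnegative, since $b$ is even. □

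We concatenate such blocks. The corridor has to narrow as the deficiencies of earlier blocks use up the permitted excess.

**Lemma 3.2.** *As $k\to\infty$, there are antichains $W$ of at least $2^k$ words of length $O(k)$ with $\operatorname{ex}(W)\le(1+o(1))\Lambda(k)$.*

**Proof:** Fix $0<\varepsilon<1$, and put $G=(1+\varepsilon)\Lambda(k)$ and $\lambda=\log G\sim\frac13\log k$. For $t=0,1,\dots$, as long as $g_t:=G-t\gamma\lambda^2$ is at least $G/\lambda$, define
$$m_t=\lceil g_t/\lambda\rceil,\qquad b_t=2\lceil g_t^2/2\rceil,\qquad B_t=B(b_t,m_t).$$
Let $W=B_0\times B_1\times\cdots$. All its words are balanced, so it is an antichain. Uniformly in $t$ we have
$$D(B_t)\le \log m_t+(1+o(1))\frac{\gamma b_t}{m_t^2}=(1+o(1))\gamma\lambda^2,\qquad m_t\log\frac{eb_t}{m_t}\le(1+o(1))g_t,$$
where the first estimate is Fact 3.1.

The total length is
$$\sum_t b_t\sim \frac{G^3}{3\gamma\lambda^2}\sim(1+\varepsilon)^3k,$$
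and the total deficiency is $O(G)=o(k)$. Hence $|W|\ge2^k$ for large $k$.

Let position $j$ be the $i$th position of block $t$, and let $X,Y$ be independent and uniform in $W$. The event $X_{[j]}\le Y_{[j]}$ forces $X$ and $Y$ to agree on all earlier blocks, because these are balanced. This agreement has probability $2^{-(j-i)+D(B_0)+\dots+D(B_{t-1})}$.

Within block $t$, the two walks differ by less than $2m_t$. So the first $i$ bits of this block of $Y$ must arise from those of $X$ by turning fewer than $m_t$ zeros into ones. Given $X$, this leaves at most $(eb_t/m_t)^{m_t}$ possibilities, each of probability at most $2^{-i+D(B_t)}$. Altogether
$$j+\log p_j(W)\le(1+o(1))\big((t+1)\gamma\lambda^2+g_t\big)=(1+o(1))G.$$
Since $\varepsilon$ was arbitrary, the lemma follows. □

Lemmas 2.2 and 3.2, with $k=\log(\sqrt{2M}+1)$, now give:

**Theorem 3.3.** *Every class of $M$ functions from $Rel(n,2)$ can be learned by $\log M+(1+o(1))\Lambda(\frac12\log M)$ queries. Here $o(1)$ refers to $M\to\infty$ and is independent of $n$ and of the class.*

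## 4. The lower bound

By Lemma 2.3 it remains to show that every distribution on $\{0,1\}^k$ has large excess. We first bound families whose prefixes contain no long chains. From this we deduce that a block of small excess has large deficiency. Finally we add up the deficiencies of many blocks.

### 4.1. A Sperner theorem for prefixes

A chain of $h$ words in $\{0,1\}^a$ is *symmetric* if its walks end at $-h+1,-h+3,\dots,h-1$. We need two facts from de Bruijn, Tengbergen, and Kruyswijk (1951):

- The cube $\{0,1\}^a$ can be partitioned into symmetric chains.
- The product of two chains with $i$ and $h$ elements can be partitioned into chains of sizes $i+h-1-2t$, for $0\le t<\min(i,h)$.

Cut the words of length $aL$ into $L$ *segments* of length $a$, and fix a symmetric chain partition $\mathcal D_l$ for the $l$th segment. For words $y,z$ of length $al$, write $y\preceq z$ if $y\le z$ and, in each segment, $y$ and $z$ lie on the same chain. Call $F\subseteq\{0,1\}^{aL}$ *$m$-thin* if, for every $l$, its prefixes of length $al$ contain no $\preceq$-chain of $m+1$ elements.

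Let $N_l(i)$ be the largest number of words of $F$ whose prefixes of length $al$ lie in a single $\preceq$-chain of at most $i$ elements. Thus $N_l(0)=0$ and $N_0(1)=|F|$.

**Lemma 4.1.** *If $F$ is $m$-thin, then $N_L(i)\le\min(i,m)$, and $N_l(i)=N_l(m)$ for $i\ge m$. Moreover, for $l<L$,*
$$N_l(i)\le\sum_{C\in\mathcal D_{l+1}}\ \sum_{0\le t<\min(i,|C|)}N_{l+1}(i+|C|-1-2t).\tag{3}$$

**Proof:** The first two assertions follow from the definitions. The extensions of a chain $A$ by one segment form the sets $A\times C$ with $C\in\mathcal D_{l+1}$. Partition each of them into chains as above. This gives (3), because its right side is nondecreasing in $i$. □

For $a=1$ the order $\preceq$ is just $\le$, and the recursion can be solved exactly.

**Theorem 4.2.** *Among all families $F\subseteq\{0,1\}^b$ whose prefixes of each length contain no chain of $m+1$ elements, the maximum size is attained by the words whose walks stay in $[-m+1,m]$.*

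**Proof:** The prefixes of a given length in this family have at most $m$ different weights, so the family is admissible.

For $0\le i\le m+1$, let $S_l(i)$ count the walks of $b-l$ steps that start at one of the $i$ points $-i+1,-i+3,\dots,i-1$ and lie entirely in $[-m+1,m]$. Then $S_l(0)=0$ and $S_b(i)=\min(i,m)$. Taking one step shows that
$$S_l(i)=S_{l+1}(i+1)+S_{l+1}(i-1)\qquad(1\le i\le m).$$
Also $S_l(m+1)=S_l(m)$: the point $-m$ contributes nothing, and the reflection $z\mapsto1-z$ maps the other starting points to those of $S_l(m)$.

These are the relations of Lemma 4.1 for $a=1$, with equality. By downward induction $N_l(i)\le S_l(i)$ for every admissible $F$, and hence $|F|\le S_0(1)$. □

We need nearly the same bound for longer segments, where thinness is a much weaker requirement.

**Lemma 4.3.** *If $F\subseteq\{0,1\}^{aL}$ is $m$-thin and $\mu>m$ is an integer, then*
$$|F|\le\mu\,2^{aL}\Big(\cos^a\frac{\pi}{2\mu}+2\mu\, e^{-(\mu-m)^2/(2a)}\Big)^L.$$

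**Proof:** Put $\theta=\pi/(2\mu)$ and $\psi(i)=\mu\sin(\theta\min(i,\mu))$. This function is nondecreasing, and $\min(i,\mu)\le\psi(i)\le\mu$. Let $\kappa$ be $2^a$ times the expression in parentheses. We show $N_l(i)\le\kappa^{L-l}\psi(i)$ by downward induction on $l$.

The case $l=L$ is clear. By Lemma 4.1, the induction step only requires
$$\sum_{C\in\mathcal D_{l+1}}\ \sum_{0\le t<\min(i,|C|)}\psi(i+|C|-1-2t)\le\kappa\,\psi(i)\qquad(1\le i\le m).\tag{4}$$

Let $h=|C|$. If $h\le\mu-m$, all arguments of $\psi$ are at most $\mu$. By the identity $2\sin\theta\sin z\theta=\cos(z-1)\theta-\cos(z+1)\theta$, the inner sum telescopes to $\psi(i)\sin h\theta/\sin\theta$.

If $h>\mu-m$, the inner sum is at most $i\mu\le\mu\psi(i)$. As $1/\sin\theta\le\mu$, this is at most $\psi(i)(\sin h\theta/\sin\theta+2\mu)$. The walk of the top word of such a chain ends at height $h-1\ge\mu-m$. Hence there are at most $2^ae^{-(\mu-m)^2/(2a)}$ such chains.

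Finally, $\sin h\theta/\sin\theta$ is the sum of $\cos z\theta$ over the endpoints $z$ of the walks in $C$. Summed over all chains, this equals $(2\cos\theta)^a$. This proves (4). □

### 4.2. The deficiency of one block

Small excess makes comparable prefixes rare, but does not exclude them. We deal with them by choosing the chain partitions at random.

**Lemma 4.4.** *For every $0<\varepsilon<1$ there is a $g^*$ with the following property. For every real $g\ge g^*$ there is a positive integer $b\le g^2$ such that all distributions $\nu$ on $\{0,1\}^b$ satisfy*
$$D(\nu)\ge(1-\varepsilon)\,\gamma\,\Big(3-\frac{2\operatorname{ex}(\nu)}g\Big)\log^2g.$$

**Proof:** Fix $0<\delta<1$ with $(1+\delta)^{-3}>1-\varepsilon$. Put
$$\lambda=\log g,\qquad a=\lfloor g^2/\lambda^6\rfloor,\qquad L=\lfloor\lambda^6\rfloor,\qquad b=aL\sim g^2.$$
Write $D=D(\nu)$ and $\xi=\max(1/2,\operatorname{ex}(\nu)/g)$. We may assume $\xi\le3/2$ and $D\le3\gamma\lambda^2$, for otherwise there is nothing to prove. Since $\xi^{-2}\ge3-2\operatorname{ex}(\nu)/g$, it suffices to show
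$$D\ge(1-\varepsilon)\gamma\lambda^2/\xi^2.\tag{5}$$
All estimates below refer to $g\to\infty$ and are uniform in $\nu$. Set
$$m=\lceil(1+\delta)\xi g/\lambda\rceil,\qquad R=(1+\delta)(D+1),\qquad\eta=\delta/(4L).$$

We remove three kinds of words from $\{0,1\}^b$.

(a) *Words with $\nu(w)>2^{R-b}$.* The random variable $\log(2^b\nu(w))$ has mean $D$. Its negative part has mean at most $\max_{0<\rho<1}\rho\log(1/\rho)<1$. Markov's inequality for the positive part shows that these words have total probability at most $1/(1+\delta)\le1-\delta/2$.

(b) *Words with $\nu(w_{[j]})<\eta2^{-j}$ for some $j\in\{a,2a,\dots,La\}$.* They have total probability at most $L\eta=\delta/4$.

(c) *Remaining words with more than $3a/4$ ones in some segment.* There are at most $L2^be^{-a/8}$ of them, so their probability is at most $L2^Re^{-a/8}=o(1)$.

The remaining set $F_0$ has probability at least $\delta/4-o(1)$. Now obtain $\mathcal D_1,\dots,\mathcal D_L$ from one symmetric chain partition by independent uniformly random permutations of the $a$ coordinates.

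*Claim.* Let $y\le z$ be prefixes of length $al$ of words in $F_0$, with $|z|-|y|\ge m$. Then $y\preceq z$ holds with probability at most $q:=(4m/a)^m$.

To see this, consider corresponding segments $y'\le z'$, and let $d=|z'|-|y'|$. The chain through $y'$ contains at most one word of weight $|z'|$. By symmetry, all words of this weight above $y'$ are equally likely to lie on it. Since $|z'|\le 3a/4$, their number is
$$\binom{a-|y'|}{d}=\prod_{i=1}^d\frac{a-|z'|+i}{i}\ge\Big(\frac a{4m}\Big)^{\min(d,m)}.$$
The segments are independent, the exponents add up to at least $m$, and $a>4m$ for large $g$. This proves the claim.

Call a prefix $y$ *bad* if $y\preceq z$ for some pair $(y,z)$ as in the claim, and remove all words having a bad prefix. By (b), every such $z$ of length $j$ satisfies $1\le2^j\nu(z)/\eta$. So the expected probability removed is at most
$$\sum_{j\in\{a,\dots,La\}}\ \sum_{y\le z}q\,\nu(y)\frac{2^j\nu(z)}\eta\ \le\ \frac{Lq\,2^{\xi g}}\eta.$$
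This is $o(1)$, because $a/(4m)=g^{1-o(1)}$ and hence $q=2^{-(1+\delta-o(1))\xi g}$.

We can therefore fix the partitions so that the surviving set $F$ has probability at least $\delta/5$. By (a),
$$|F|\ge(\delta/5)\,2^{b-R}.$$
Moreover $F$ is $m$-thin, since the lowest element of a $\preceq$-chain of $m+1$ prefixes would be bad.

Apply Lemma 4.3 with $\mu=m+\lceil g/\lambda^2\rceil\sim m$. The term $\cos^a(\pi/2\mu)$ tends to 1, and the other term is at most $2\mu e^{-\lambda^2/2}=o(1/L)$. Using $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, we obtain for large $g$
$$|F|\le2\mu\,2^b\cos^b\frac\pi{2\mu}\le2\mu\,2^{\,b-\gamma b/\mu^2}.$$
Comparison of the two bounds on $|F|$ yields
$$(1+\delta)(D+1)\ge\frac{\gamma b}{\mu^2}-O(\lambda)=(1-o(1))\frac{\gamma\lambda^2}{(1+\delta)^2\xi^2}.$$
By the choice of $\delta$, this implies (5) for large $g$. □

### 4.3. Adding up the blocks

The bound of Lemma 4.4 is linear in the excess, so we can average it over conditional distributions.

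**Theorem 4.5.** *Every distribution $\nu$ on $\{0,1\}^k$ has $\operatorname{ex}(\nu)\ge(1-o(1))\Lambda(k)$.*

**Proof:** Put $\Delta=\operatorname{ex}(\nu)+\log(k+1)$, and let $D_j$ be the deficiency of the first $j$ bits. Suppose that $j+b\le k$. For a prefix $y$ of length $j$ with $\nu(y)>0$, let $\nu_y$ be the conditional distribution of the next $b$ bits. Write $\mathbb E$ for the average over $y$ with weights $\nu(y)$. The chain rule for entropy says that
$$D_{j+b}=D_j+\mathbb E\,D(\nu_y).\tag{6}$$

Counting only pairs that agree in the first $j$ bits, we get $p_{j+i}(\nu)\ge\sum_y\nu(y)^2p_i(\nu_y)$. Multiply by $2^{j+i}$ and sum over $0\le i\le b$. This gives $\mathbb E\big[2^j\nu(y)\,2^{\operatorname{ex}(\nu_y)}\big]\le2^\Delta$. By Jensen's inequality,
$$D_j+\mathbb E\operatorname{ex}(\nu_y)\le\Delta.\tag{7}$$
In particular, taking $b=0$, we have $D_j\le\Delta$ for all $j\le k$.

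Fix $0<\varepsilon<1$, take $g^*\ge8$ from Lemma 4.4, and let $\beta=(1-\varepsilon)\gamma$. Starting from $j_0=0$ and $g_0=\Delta+g^*$, we construct numbers $j_t\le k$ and $g_t$ with
$$D_{j_t}\ge g_0-g_t.$$
This invariant implies $g_t\ge g^*$, so Lemma 4.4 provides a block length $b\le g_t^2$ for $g_t$. If $j_t+b>k$, we stop. Otherwise (7) gives $\mathbb E\operatorname{ex}(\nu_y)\le g_t$. By Lemma 4.4 and (6), the deficiency grows by at least $\beta\log^2g_t$ in this block. So the invariant is preserved by
$$j_{t+1}=j_t+b,\qquad g_{t+1}=g_t-\beta\log^2g_t.$$

When the process stops, we have $k<\sum_tg_t^2$. For $t\ge1$ we have $g_{t-1}-g_t\ge\beta\log^2g_t$, and $z^2/\log^2z$ increases for $z\ge8$. Therefore
$$k<g_0^2+\int_{g^*}^{g_0}\frac{z^2\,dz}{\beta\log^2z}=(1+o(1))\frac{g_0^3}{3\beta\log^2g_0}.$$
On the other hand, $k\sim\Lambda(k)^3/(3\gamma\log^2\Lambda(k))$. It follows that $g_0\ge((1-\varepsilon)^{1/3}-o(1))\Lambda(k)$. Since $g_0=\operatorname{ex}(\nu)+O(\log k)$ and $\varepsilon$ was arbitrary, we are done. □

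Theorem 3.3, Lemma 2.3 and Theorem 4.5 together prove the main result.

**Theorem 4.6.** *We have*
$$Q(n)=2\log n+\bigg(\Big(\frac{\pi^2}{24\ln2}\Big)^{1/3}+o(1)\bigg)(\log n)^{1/3}(\log\log n)^{2/3}.$$
*The same formula holds for learning only the functions $u\wedge\neg v$.*

## 5. Learning in few stages

The learner of Section 2 reacts as soon as it has seen both function values. With few stages it can react only at the end of a batch, and we now determine what this costs. Let $\tau=\sqrt2-1$ and $\sigma=\log(1+\sqrt2)-1$. Then
$$\tau^2+2\tau=1,\qquad \frac1\tau=2^{1+\sigma},\qquad\frac{1+\tau}{1+\tau^2}=2^\sigma.$$

**Theorem 5.1.** *For $s\ge4$,*
$$\Big(2+\frac\sigma s\Big)\log n-3\ \le\ Q_s(n)\ \le\ \Big(2+\frac\sigma{s-3}\Big)\log n+O(s\log\log n).$$
*The lower bound holds for all $s\ge1$.*

**Proof:** *Lower bound.* Run a learner with $s$ stages and at most $T$ queries on the zero function, and number its queries stage by stage. Any two variables must differ in some query, so there are at least $k=\lfloor\log n\rfloor$ queries. Hence some stage begins with queries $j+1,\dots,j+b$, where $j+b\le k$ and $b\ge k/s$. Let $y(u)\in\{0,1\}^b$ list the values of variable $u$ in them.

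The first $j$ queries partition the variables into at most $2^j$ classes. Let $P$ be the set of ordered pairs $(u,v)$ within a class, including those with $u=v$. For $(u,v)\in P$, the function $u\wedge\neg v$ leads the learner to the same stage, where it produces the answer word $y(u)\wedge\neg y(v)$. By (2), each answer word comes from at most $2^{T-j-b}+n\le3\cdot2^{T-j-b}$ pairs. Thus
$$3\cdot2^{T-j-b}(1+\tau^2)^b\ \ge\sum_{(u,v)\in P}\tau^{2|y(u)\wedge\neg y(v)|}\ \ge\sum_{(u,v)\in P}\tau^{|y(u)\oplus y(v)|}.$$
The last step applies the inequality of arithmetic and geometric means to $(u,v)$ and $(v,u)$.

The matrix $(\tau^{|y\oplus z|})_{y,z}$ is a tensor power of $\left(\begin{smallmatrix}1&\tau\\ \tau&1\end{smallmatrix}\right)$. It is positive definite, and the all-ones vector has eigenvalue $(1+\tau)^b$. So a class of $n'$ variables contributes at least $n'^2\,2^{-b}(1+\tau)^b$ to the last sum. The squares of the class sizes add up to at least $n^22^{-j}$. Altogether $3\cdot2^T\ge n^22^{\sigma b}$, which gives the bound.

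*Upper bound.* Put $t=s-3$, and let $b$ be the least even number with $\binom b{b/2}^t\ge n$. Then $b=(\log n)/t+O(\log\log n)$. Give the variables distinct words, each consisting of $t$ balanced blocks of length $b$. In stage $i$ ask the $b$ assignments given by the $i$th blocks. In stage 1 also ask $\mathbf 0$ and $\mathbf 1$.

Negating all answers if necessary, assume $f(\mathbf 0)=0$. If $f(\mathbf 1)=0$, then $f$ has type $0$, $u\oplus v$ or $u\wedge\neg v$. If $f(\mathbf 1)=1$, it has type $u$, $u\vee v$ or $u\wedge v$. The answer word of stage $i$ shows whether $f$ has two RVs with different $i$th blocks: this happens exactly if the word is nonzero in the first case, and unbalanced in the second. If it never happens, then $f$ is zero or a single variable spelled out by the answers. Otherwise we interrupt at the first such stage $i$, and use three more stages.

The first of these yields the type of $f$ and an assignment that *separates* the RVs, that is, gives them different values.

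- If $f(\mathbf 1)=0$, any query with answer 1 separates the RVs. Asking its complement reveals the type.
- If $f(\mathbf 1)=1$, the weight of the answer word reveals the type. By duality let $f=u\vee v$. Color each variable by the first position at which its $i$th block has a zero and the answer word has a one. Then $u$ and $v$ have different colors. For each of the $\lceil\log b\rceil$ bits of the colors, ask the corresponding assignment and its complement. For some bit both answers are 1, and that assignment separates the RVs.

Let $u$ be the RV with value 1 in the separating assignment. We can now hold either RV at a chosen value while testing whether the other belongs to an arbitrary set. So one stage finds $u$ by a binary encoding of its candidates, and the last stage finds $v$ in the same way.

Suppose that the answer word of stage $i$ leaves $E_1$ possibilities for the $i$th block of $u$, and then at most $E_2$ for that of $v$. The earlier blocks of $u$ and $v$ agree. So $u$ has at most $E_12^{(t-1)b}$ candidates, and afterwards $v$ has at most $E_22^{(t-i)b}$. Including the first $i$ stages, we ask at most
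$$(2t-1)b+\log(E_1E_2)+O(\log b)$$
queries.

For $u\oplus v$ we have $E_1E_2\le2^b$. For $u\wedge\neg v$ with $d$ ones in the answer word, and for $u\vee v$ with $d$ zeros, we have (cf. Damaschke, 2000)
$$E_1E_2\le\binom{b-d}{b/2-d}\binom{b/2}{d}=\frac{(b-d)!}{d!\,((b/2-d)!)^2}.$$
Multiplied by $\tau^b$, the last expression is one term in the expansion of $(\tau^2+\tau+\tau)^{b-d}=1$. Hence $E_1E_2\le2^{(1+\sigma)b}$ in all cases. The total is at most $(2t+\sigma)b+O(\log b)$, as asserted. □

In particular, a learner that comes within $O(\Lambda(\log n))$ of the counting bound needs $\Omega((\log n/\log\log n)^{2/3})$ stages. The exact factor of $\log n$ for a fixed number of stages, including the nonadaptive case $s=1$, remains open.
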